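# On the computability of the limit of the projected gradient method for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Graña Drummond proved that the projected gradient method converges to a weakly efficient point for cone-convex objectives, under an assumption which holds whenever the feasible set is compact. We show that their theorem cannot be made effective. We construct one problem with rational data, having a linear objective, a compact convex semialgebraic feasible set and a product of second-order cones as ordering cone. On this problem, whatever the parameters of the method, no algorithm can take a rational starting point and locate the limit within distance 1/4. For the Paretian order and suitable parameters, the same happens with two quartic objectives which are convex on a cube. With three such objectives, one can neither approximate the value of the limit nor decide whether the limit is efficient. These numbers of objectives are optimal for polynomials convex on a compact convex semialgebraic set: given rational data and parameters, the limit is computable for one objective, and its value is computable for two.

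**Keywords:** vector optimization; weak efficiency; projected gradient method; second-order cones; stopping criteria; undecidability

**AMS Subject Classification:** 90C29; 90C25; 03D35

## 1 Introduction

A vector optimization problem usually has many solutions, with different and incomparable values. It therefore matters which of them a method selects. In a scalarization approach, the selection is described by an auxiliary problem chosen in advance. In the steepest descent method [6, 10] and the projected gradient method [9], it is left to the iteration.

For convex problems, Fukuda and Graña Drummond [8] showed that the projected gradient method does make a selection: under a completeness assumption, the whole sequence converges to a weakly efficient point. Their proof, based on quasi-Fejér convergence, does not tell when an iterate is close to the limit. Later works on multiobjective gradient methods [7, 15] give rates for measures of optimality, and linear rates for the iterates under strong convexity. For scalar convex semialgebraic problems, error bounds control the distance to the limit without strong convexity [3].

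Here we show that no such control is possible in the vector case. In our main result (Theorem 5.4), the objective is linear and the feasible set is compact, convex and semialgebraic. One coordinate of the limit is 1 or 0 according to whether a Turing machine, encoded in the starting point, halts or not. The same problem works for all parameters of the method, including arbitrarily short steps. If one bound is deleted from its feasible set, convergence itself becomes undecidable (Corollary 5.5).

For the Paretian order, and polynomials convex on a compact convex semialgebraic set, we determine how many objectives are needed. With rational data and parameters, Theorems 4.3 and 5.1 give the following.

| Objectives | Limit point | Value of the limit |
|---|---|---|
| one | computable | computable |
| two | not always computable | computable |
| three or more | not always computable | not always computable |

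Noncomputable limits go back to Specker [14] and are known in metric fixed point theory [12]. In those examples an undecidable set is built into the data, whereas our data consist of finitely many rational numbers. For finite data, PSPACE-hardness is known for predicting the simplex method [5] and online gradient descent [4]. As in [5], our main construction has a clock which drives a circuit. The circuit comes from the universal network of Siegelmann and Sontag [13], and it is executed by moving half-spaces, as in Moreau's sweeping process [11]. We use the vector order for two purposes. The curvature of the cone makes the clock turn infinitely often. A kink in the direction subproblem keeps an arbitrarily small halting signal from decaying, so that the signal eventually moves the iterates by a fixed distance.

The article is organized as follows. Section 2 states the problem, and Section 3 collects the tools. In Section 4 we recall the algorithm and prove the positive results. Section 5 contains the two examples, and Section 6 discusses their scope.

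## 2 The problem

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. We write $a\preceq b$ if $b-a\in K$, and $a\prec b$ if $b-a\in\operatorname{int}(K)$. Given a closed convex set $C\subset\mathbb R^n$ and a continuously differentiable $f\colon\mathbb R^n\to\mathbb R^m$, consider

$$\text{minimize } f(x)\quad\text{subject to } x\in C.$$

A point $x\in C$ is *weakly efficient* if no $x'\in C$ has $f(x')\prec f(x)$. It is *efficient* if $x'\in C$ and $f(x')\preceq f(x)$ imply $f(x')=f(x)$. It is *stationary* if no $v\in C-x$ has $Jf(x)v\prec0$. As in [8], convexity is required only on $C$: we call $f$ *$K$-convex* if
$$f(tx+(1-t)x')\preceq tf(x)+(1-t)f(x')\quad\text{for all }x,x'\in C,\ t\in[0,1].$$

The problem has *rational data* if the components of $f$ are polynomials with rational coefficients, and $C$ and $K$ are semialgebraic sets defined over $\mathbb Q$. Norms are Euclidean, and $a_+$ is the componentwise positive part of $a$.

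## 3 Preliminaries

Let $G$ be the set of unit vectors of the dual cone $K^*$, and let $\varphi(y):=\max_{w\in G}\langle w,y\rangle$. For $\hat\beta>0$ and $x\in C$, denote by $v(x)$ and $\theta(x)$ the unique solution and the optimal value of

$$\min_{v\in C-x}\ \hat\beta\varphi(Jf(x)v)+\tfrac12\|v\|^2. \tag{1}$$

**Lemma 3.1.** *Replacing $G$ by a compact subset $G_0$ which generates the convex cone $K^*$ changes neither $v(x)$ nor $\theta(x)$.*

*Proof.* The support function $\varphi_0$ of $G_0$ satisfies $\varphi_0\le\varphi$. Every $w\in G$ is a nonnegative combination of elements of $G_0$, and the coefficients sum to at least 1. Hence $\varphi_0=\varphi$ wherever $\varphi_0\le0$. The solution $v$ of the modified subproblem has $\varphi_0(Jf(x)v)\le0$, so it also solves (1), with the same value. □

In particular, for $K=\mathbb R^m_+$ we may use $\varphi(y)=\max_i y_i$. We will need two known results. The first is the Łojasiewicz inequality.

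**Proposition 3.2.** ([2, Corollary 2.6.7]) *Let $\psi_1,\psi_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $\psi_2$ vanishes wherever $\psi_1$ does, then $|\psi_2|\le c|\psi_1|^\alpha$ for some $c>0$ and some rational $\alpha\in(0,1]$.*

For the second, number the Turing machines by $e=1,2,\dots$, and let $\mathcal H$ be the undecidable set of those which halt on empty input. Put $\operatorname{sat}(t):=t_+-(t-1)_+$, applied componentwise. The simulation theorem of Siegelmann and Sontag for networks without inputs, applied to a universal machine, gives the following.

**Proposition 3.3.** ([13]) *There are a rational matrix $B$, a rational vector $b$, an index $h$ and a computable sequence of rational vectors $\chi^0(e)$ with entries in $[0,1]$, such that the orbit $\chi^{k+1}=\operatorname{sat}(B\chi^k+b)$ has $\chi^k_h>0$ for some $k$ if and only if $e\in\mathcal H$.*

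We use it in a homogeneous form.

**Lemma 3.4.** *There are an integer $d\times d$ matrix $A$ and a computable sequence of rational points $\xi^0(e)\in[0,1]^d$ with the following property. The orbit $\xi^{k+1}=(A\xi^k)_+$ has $\xi_1^k>0$ for all $k$, and it has $\xi_2^k>0$ for some $k$ if and only if $e\in\mathcal H$.*

*Proof.* Write $\chi=\chi'-\chi''$, starting with $\chi''=0$, and update
$$\chi'\leftarrow(B\chi+b)_+,\qquad \chi''\leftarrow(B\chi+b-\mathbf 1)_+.$$
This reproduces the orbit of Proposition 3.3, and $\chi'_h>0$ exactly when $\chi_h>0$. For $\xi=(1,\chi',\chi'')$, the update has the form $\xi\mapsto(A\xi)_+$. Move $\chi'_h$ to the second position. Clearing denominators in $A$ only multiplies each $\xi^k$ by a positive number. □

The matrix $A$ is fixed from now on. Up to a factor, its action can be carried out by orthogonal projections. We identify $\xi\in\mathbb R^d$ with $[\xi]:=(0,\xi,0)\in\mathbb R\times\mathbb R^d\times\mathbb R^{N-d-1}$.

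**Lemma 3.5.** *There are an integer $N$, a number $c_0>0$ with $c_0\|A\|\le2^{-70}$, and rational half-spaces $H_j=\{\zeta\in\mathbb R^N:\langle\ell_j,\zeta\rangle\le0\}$, $j=1,\dots,J$, such that only $\ell_1$ has a nonzero first coordinate and, for all $\xi\ge0$:*

*i) If $\xi_2>0$, the projection of $[\xi]$ onto $H_1$ has a positive first coordinate.*

*ii) If $\xi_2=0$, then $[\xi]\in H_1$, and projecting successively onto $H_1,\dots,H_J$ takes $[\xi]$ to $[c_0(A\xi)_+]$.*

*Proof.* Write $\zeta=(\zeta_1,a,b,c,w)$, where $a,b,c\in\mathbb R^d$ and $w$ has sufficiently many coordinates. Initially $a=\xi$ and the rest is zero. We can *clear* any coordinate by projecting onto the two half-spaces on which it is nonpositive and nonnegative. Take $H_1=\{a_2\le\zeta_1\}$, which gives (i).

Let $A_i$ be the rows of $A$, and choose an integer $M\ge d$ so large that $n_i:=2^{M-i}-\|A_i\|^2-1\ge0$ for all $i$. For $i=1,\dots,d$, do the following. First project onto $\{a_j\le b_j\}$ for $j=1,\dots,d$, which leaves $a=b=2^{-i}\xi$. Next project onto
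$$\{\langle A_i,b\rangle\le c_i+w_1+\dots+w_{n_i}\}.$$
Its normal has squared length $2^{M-i}$, so this sets $c_i=2^{-M}\langle A_i,\xi\rangle_+$. Then clear $b$ and $w$.

Finally, clear $a$, project onto $\{c_j\le a_j\}$ for $j=1,\dots,d$, and clear $c$. This proves (ii) with $c_0=2^{-M-1}$, and $M$ can be taken as large as needed. □

## 4 The algorithm

We study the method of [9], in the form analyzed in [8].

**Algorithm 4.1.** Fix $\hat\beta>0$, $\nu>1$, $\sigma\in(0,1)$ and $x^0\in C$. For $k=0,1,\dots$:

1. Compute $v^k=v(x^k)$, and stop if $\theta(x^k)=0$.
2. Let $t_k$ be the first $t$ among $1,\nu^{-1},\nu^{-2},\dots$ with $f(x^k+tv^k)\preceq f(x^k)+\sigma tJf(x^k)v^k$.
3. Put $x^{k+1}=x^k+t_kv^k$.

Since $Jf(x^k)v^k\preceq0$, we always have $t_k=1$ when $f$ is linear.

**Theorem 4.2.** ([8, Propositions 3.2 and 3.4, Theorem 5.1, Lemma 5.2, Theorem 5.6]) *The function $\theta$ is continuous, and both $\theta$ and $v$ vanish exactly at the stationary points. All accumulation points of $\{x^k\}$ are stationary. If $f$ is $K$-convex, stationarity is equivalent to weak efficiency. If, in addition, every $K$-decreasing sequence in $f(C)$ has a lower bound in $f(C)$, then every infinite sequence generated by the method converges.*

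The last hypothesis, Assumption 5.5 of [8], holds when $C$ is compact. We write $x^\infty$ for the limit, or for the last iterate if the method stops. For a fixed problem and fixed parameters, we call the limit *computable* if some algorithm, given a rational $x^0\in C$ and a rational $\varepsilon>0$, returns a rational point within $\varepsilon$ of $x^\infty$. Computability of the value $f(x^\infty)$ is defined in the same way.

We first give some cases in which $\theta$ provides a reliable stopping criterion. For $m=1$ the argument is the usual one based on error bounds (see [3]).

**Theorem 4.3.** *Let $K=\mathbb R^m_+$, let $C$ be compact, convex and semialgebraic, and let the $f_i$ be polynomials convex on $C$. Fix the parameters of the method. There are $c,\alpha>0$, independent of $x^0$ and $k$, such that:*

*i) If $m=1$, or if every $f_i$ is strictly convex on $C$, then $\|x^k-x^\infty\|\le c|\theta(x^k)|^\alpha$.*

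*ii) If $m=2$, then $\|f(x^k)-f(x^\infty)\|\le c|\theta(x^k)|^\alpha$.*

*For rational data and parameters, the limit is computable in case (i), and its value is computable in both cases.*

*Proof.* The constant $c$ may change from line to line. For $x,y\in C$ and $t\in(0,1]$, taking $v=t(y-x)$ in (1) and using convexity gives
$$\theta(x)\le-\hat\beta t\min_i\big(f_i(x)-f_i(y)\big)+\tfrac12t^2\operatorname{diam}(C)^2.$$
Since $\theta$ is bounded, we may take $t$ proportional to $|\theta(x)|^{1/2}$, or let $t\to0$ if $\theta(x)=0$. Thus
$$\min_i\big(f_i(x)-f_i(y)\big)\le c|\theta(x)|^{1/2}. \tag{2}$$

In the strictly convex case, use $x=x^k$ and $y=(x^k+x^\infty)/2$. As $f(x^\infty)\preceq f(x^k)$, the left side of (2) is at least $\min_i[(f_i(x^k)+f_i(x^\infty))/2-f_i(y)]$. This is a continuous semialgebraic function of $(x^k,x^\infty)\in C\times C$ which vanishes only on the diagonal. Proposition 3.2 gives the claim.

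Now let $S=\operatorname{argmin}_Cf_1$ and $\delta_l=f_1(x^l)-\min_Cf_1$. Proposition 3.2 gives $\alpha\in(0,1]$ with $\operatorname{dist}(x^l,S)\le c\delta_l^\alpha$. Call iteration $l$ *scalar* if $v^l=P_C(x^l-\hat\beta\nabla f_1(x^l))-x^l$, where $P_C$ is the projection onto $C$. For such an iteration, put
$$\rho:=-\langle\nabla f_1(x^l),v^l\rangle/\|v^l\|\ \ge\ \|v^l\|/\hat\beta,$$
and let $y\in S$ be nearest to $x^l$. The scalar projected gradient direction is Lipschitz on $C$ and vanishes at $y$, so $\|v^l\|\le c\|x^l-y\|$. Convexity and the optimality condition $\langle\hat\beta\nabla f_1(x^l)+v^l,y-x^l-v^l\rangle\ge0$ yield
$$\delta_l\le\rho\|v^l\|+\|v^l\|\,\|x^l-y\|/\hat\beta\le c\rho\,\delta_l^\alpha.$$
The Armijo rule gives $\delta_l-\delta_{l+1}\ge\sigma\rho\|x^{l+1}-x^l\|$. By concavity of $t\mapsto t^\alpha$, every scalar iteration therefore satisfies
$$\|x^{l+1}-x^l\|\le c(\delta_l^\alpha-\delta_{l+1}^\alpha). \tag{3}$$
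If $m=1$, all iterations are scalar. Summing (3) and using (2) completes the proof of (i).

Let $m=2$ and $D_i=f_i(x^k)-f_i(x^\infty)$. By (2), after exchanging the objectives if necessary, $D_1\le c|\theta(x^k)|^{1/2}$. Take $l\ge k$. If $\langle\nabla f_2(x^l),v^l\rangle\ge\langle\nabla f_1(x^l),v^l\rangle$, then convexity and the Armijo rule give
$$f_2(x^l)-f_2(x^{l+1})\le-t_l\langle\nabla f_1(x^l),v^l\rangle\le(\delta_l-\delta_{l+1})/\sigma.$$
Otherwise $v^l$ is a local, hence global, solution of the subproblem for $f_1$ alone. The iteration is then scalar, and (3) bounds the decrease of $f_2$ by $c(\delta_l^\alpha-\delta_{l+1}^\alpha)$. Summing over $l\ge k$ and using subadditivity of $t\mapsto t^\alpha$, we get $D_2\le D_1/\sigma+cD_1^\alpha$. This proves (ii).

With rational data, parameters and starting point, the iterates and the numbers $\theta(x^k)$ are algebraic, and can be computed exactly by quantifier elimination [1]. We may take $c$ and $\alpha$ rational. Since $\theta(x^k)\to0$, it suffices to iterate until $c|\theta(x^k)|^\alpha$ is small enough. □

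## 5 Noncomputability of the limit

We begin with the Paretian order, and show that the numbers of objectives in Theorem 4.3 cannot be increased. Let $C=[0,1]^{2d+2}$, with points $x=(a,b,u,q)$, where $a,b\in\mathbb R^d$. Define
$$P(a,b,u):=a_1\langle b,Aa\rangle+b_1\langle a,Ab\rangle+u(a_2^2+b_2^2),$$
$$g(x):=\tfrac12\big(\|a\|^2+\|b\|^2+u^2\big)-\varepsilon P(a,b,u)+u^2\big(3+(1-q)^2\big).$$
Here $\varepsilon>0$ is rational and so small that $\varepsilon\|\nabla^2P\|\le1/2$ on the cube and $\varepsilon\|A\|\sqrt d\le1/10$.

On $C$, the first two terms of $g$ together are strongly convex in $(a,b,u)$. The Hessian of the last term in $(u,q)$ has nonnegative diagonal and determinant $12u^2(1-(1-q)^2)\ge0$. So $g$ is a quartic polynomial which is convex on $C$.

**Theorem 5.1.** *Let $f=(g,\,g-9u)$ or $f=(g,\,g-9u,\,g-q)$, with the Paretian order. Run Algorithm 4.1 with $\hat\beta=1$, $\sigma\le0.49$ and any $\nu$, from $x^0=(\xi^0(e),0,0,0)$. Then $q^\infty=1$ if $e\in\mathcal H$, and $q^\infty=0$ otherwise. With three objectives, $x^\infty$ is efficient if and only if $e\in\mathcal H$.*

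*Hence no algorithm, given a rational starting point, approximates $x^\infty$ within $1/4$. With three objectives, none approximates $f(x^\infty)$ within $1/4$, and none decides whether $x^\infty$ is efficient.*

*Proof.* For two objectives, (1) is the minimization of the separable function
$$\langle\nabla g(x),v\rangle+9(-v_u)_++\tfrac12\|v\|^2$$
over a box. Since $\partial_ug\le9$ on $C$, its solution has $v_u=\min\{(-\partial_ug)_+,1-u\}\ge0$. The other components are those of the scalar projected gradient direction of $g$. In particular,
$$v_q=(1-q)\min\{2u^2,1\}\ge0. \tag{4}$$
The third objective can only increase the function minimized in (1), and by (4) it does not increase it at this solution. So the direction is the same in both problems. As $v_u,v_q\ge0$, the Armijo inequality for $g$ implies the others.

At a point $(a,0,0,0)$ we have $\nabla g=(a,-\varepsilon a_1Aa,-\varepsilon a_2^2,0)$, and so
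$$v=(-a,\ b',\ \varepsilon a_2^2,\ 0),\qquad b':=\varepsilon a_1(Aa)_+.$$
If $a_2=0$, the Armijo inequality for $t=1$ reads $(1+2\sigma)\|b'\|^2\le(1-2\sigma)\|a\|^2$. It holds because $\|b'\|\le\|a\|/10$, so the next iterate is $(0,b',0,0)$. The same is true with $a$ and $b$ exchanged. Thus, up to and including the first $k$ with $\xi_2^k>0$, one of the blocks $a,b$ of $x^k$ is a positive multiple of $\xi^k$, and the rest of $x^k$ is zero.

If $e\notin\mathcal H$, this goes on forever and $x^\infty=0$. With three objectives, its value $(0,0,0)$ is dominated by the value $(0,0,-1)$ of the point $(0,0,0,1)$.

If $e\in\mathcal H$, some direction has $v_u>0$. Since $u$ never decreases, $u^\infty>0$. Then $v(x^\infty)=0$ and (4) force $q^\infty=1$. Being weakly efficient, $x^\infty$ minimizes over $C$ a convex combination of the objectives, which is $g$ plus a linear function. All minimizers of this function share $(a,b,u)$, by strong convexity, and then share $q$, because $u>0$. Any feasible point with value $\preceq f(x^\infty)$ is also a minimizer, so $x^\infty$ is efficient.

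The last assertions follow from the undecidability of $\mathcal H$ and the identity $q=f_1-f_3$. □

Repeating an objective gives examples for every $m\ge3$. Any other rational $\hat\beta$ is handled by replacing $f$ with $f/\hat\beta$, so this example is tuned to the parameters. We now construct a problem which needs no tuning and has a linear objective.

**The gates.** Identify $\mathbb R^2$ with $\mathbb C$, and take $H_1,\dots,H_J$ from Lemma 3.5. In the second quadrant, choose disjoint open sectors $U_1,\dots,U_J$ in counterclockwise order. Choose closed convex sectors $S_j\subset U_j\cup\{0\}$ with rational edges and nonempty interior.

Let $\gamma_j\colon\mathbb C\to\mathbb R_+$ be the maximum of zero and two rational linear forms, chosen so that $\gamma_j$ vanishes exactly on $S_j$ and has Lipschitz constant at most $1/(100J)$. By compactness and homogeneity, there is a rational $\kappa>0$ such that
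$$\gamma_j(y)\ge2\kappa\|\ell_j\|\,|y|\quad\text{whenever }y\notin U_j. \tag{5}$$

**The feasible set.** The variables are $x=(X,u,\eta,q)$, where
$$X=(r,o,\zeta,\omega),\qquad o=(s,\tau,z,y),\qquad z,y\in\mathbb C,\quad\zeta\in\mathbb R^N,$$
and the remaining coordinates are real. Put
$$W(o,\zeta):=\tfrac12s^2+\tfrac12|z|^2+\tfrac14|\tau-s^2|+\tfrac14|y-sz|+\sum_{j=1}^J\max\{\gamma_j(y),\langle\ell_j,\zeta\rangle\}.$$
The sum of the first four terms is the maximum, over real $|m_0|\le1/4$ and complex $|m_1|\le1/4$, of the convex quadratics
$$\tfrac12s^2+\tfrac12|z|^2+m_0(\tau-s^2)+\langle m_1,y-sz\rangle. \tag{6}$$
So $W$ is convex, and the following set is compact, convex and semialgebraic over $\mathbb Q$:
$$C:=\big\{x\in[-1,1]^n:\ r^2\le s,\ \ W(o,\zeta)\le\omega,\ \ \zeta_1\le u,\ \ u\ge0,\ \ q\ge0,\ \ u^2\le\eta(1+q)\big\}.$$

**The objective and the cone.** Denote the components of a direction $v$ by $\Delta r,\Delta s,\dots$. Let $\lambda:=4-i$ and $\Lambda:=1+1/\lambda$, and put
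$$Q(\Delta o):=2\Delta s\,\Delta y-\Lambda\,\Delta\tau\,\Delta z,\qquad R(\Delta o):=\max_{\iota\in\{\pm1,\pm i\}}\Big(\|\Delta o\|^2+\tfrac14\langle\iota,Q(\Delta o)\rangle\Big)^{1/2}.$$
Since $|Q(\Delta o)|\le\|\Delta o\|^2$, the four rational quadratic forms under the root are positive definite. Each can be written as $\|B_\iota\Delta o\|^2$ with a rational matrix $B_\iota$: diagonalize it over $\mathbb Q$ and write each coefficient as a sum of rational squares.

Let $f$ be the linear map with the twelve blocks
$$\big(s+\omega+\eta-L(x),\ B_\iota o\big),\qquad L(x)\in\{0,\,2u,\,q\},\quad\iota\in\{\pm1,\pm i\}.$$
Let $K$ be the corresponding product of twelve second-order cones $\{(a_0,a):\|a\|\le a_0\}$. Apply Lemma 3.1 to the vectors $(1,w)/\sqrt2$, with $\|w\|=1$, supported on a single block. With $\beta:=\hat\beta/\sqrt2$, the method becomes
$$x^{k+1}=\operatorname*{argmin}_{x'\in C}\ p(x'-x^k)+\frac{\|x'-x^k\|^2}{2\beta}, \tag{7}$$
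where
$$p(v):=\Delta s+R(\Delta o)+\Delta\omega+\Delta\eta+\max\{0,-2\Delta u,-\Delta q\}.$$

The idea is as follows. The kinks of $W$ enforce $\tau=s^2$ and $y=sz$, and those of $R$ enforce $Q=0$. Together these equations discretize $s\,dz/ds=\lambda z$, so $y$ spirals towards zero and closes the gates in turn. The variable $r$ slows the spiral, so that no gate is skipped.

We first study the part of (7) which involves only $X$. With $\Delta X=X'-X$, it is
$$\min_{X'}\ E(X'):=\Delta s+R(\Delta o)+\Delta\omega+\frac{\|\Delta X\|^2}{2\beta}\quad\text{subject to } r'^2\le s',\ W(o',\zeta')\le\omega'. \tag{8}$$
Given $s_0>0$, call $X$ *regular* if:

- (R1) $r>0$, $s=r^2$, $\tau=s^2$, $y=sz$, $0<|z|\le s^3$, $\omega=W(o,\zeta)$ and $\max\{1,\beta\}s\le s_0$;
- (R2) $\langle\ell_j,\zeta\rangle\le\gamma_j(y)$ for all $j$;
- (R3) $\|\zeta\|\le\kappa|y|$.

Below, the constants in $O(\cdot)$ depend only on the fixed data, and not on $\beta$ or $X$. We take $s_0$ rational and sufficiently small in terms of those data. In particular, every point satisfying (R1) and $\|\zeta\|\le2\kappa|y|$ has all its coordinates in $[-1,1]$.

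**Lemma 5.2.** *If $X$ is regular, the solution $X'$ of (8) satisfies (R1) and (R2). For some $\delta\in[\beta s,3\beta s]$,*
$$s'=s\,\frac{1-\delta}{1+\delta},\qquad z'=z\,\frac{1-\lambda\delta}{1+\lambda\delta}. \tag{9}$$
*If $y'\in U_j$, then $\zeta'$ is the projection of $\zeta$ onto $\{\langle\ell_j,\cdot\rangle\le\gamma_j(y')\}$. If $y'$ lies in no $U_j$, then $\zeta'=\zeta$. In both cases $\|\zeta'\|\le\|\zeta\|$.*

*Proof.* For $t\in[1,3]$, put $\delta=t\beta s$, so that $\delta\le3s_0$ and $\delta/\beta\le3s$. Define a candidate $X'$ by (9), the stated rule for $\zeta'$, and the equalities in (R1). We show that it is optimal among the feasible points with the same $s'$, and then we locate the optimal $s'$.

*The candidate.* From (9),
$$s'=s\exp(-2\delta+O(\delta^3)),\qquad y'=y\exp\big(-(10-2i)\delta+O(\delta^3)\big). \tag{10}$$
Hence $|y'|\ge|y|/2$ and $|z'|/s'^3=|y'|/s'^4\le|y|/s^4\le1$. So $X'$ satisfies (R1).

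The half-space in the rule for $\zeta'$ contains zero, so $\|\zeta'\|\le\|\zeta\|\le2\kappa|y'|$. Together with (5), this gives (R2) for $X'$. If $\zeta'\ne\zeta$, then $\Delta\zeta$ is a negative multiple of $\ell_j$ and $\langle\ell_j,\zeta'\rangle=\gamma_j(y')$. In that case (R2) for $X$ gives $\|\ell_j\|\|\Delta\zeta\|\le\gamma_j(y)-\gamma_j(y')$.

Let $\hat s=(s+s')/2$ and $\hat z=(z+z')/2$. Then
$$\Delta s=-2\delta\hat s,\quad\Delta\tau=2\hat s\Delta s,\quad\Delta z=-2\lambda\delta\hat z,\quad\Delta y=-2(1+\lambda)\delta\hat s\hat z=\Lambda\hat s\Delta z.$$
It follows that $Q(\Delta o)=0$ and
$$\Delta\tau=O(\delta s^2),\quad\Delta z=O(\delta s^3),\quad\Delta y,\Delta\zeta=O(\delta s^4),\quad R(\Delta o)=\|\Delta o\|=|\Delta s|(1+O(s^2)). \tag{11}$$
At both $X$ and $X'$, the function $W$ reduces to $\frac12s^2+\frac12|z|^2+\sum_j\gamma_j(y)$. Therefore
$$\Delta\omega=-2\delta\hat s^2+O(\delta s^4). \tag{12}$$

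*Optimality for fixed $s'$.* The best value of $r'$ is clearly $\sqrt{s'}$. For the other variables, use the multiplier $\mu:=1+\Delta\omega/\beta=1+O(s^3)>0$. The constraint $W\le\omega'$ is active at the candidate. So it suffices to find there a subgradient of the convex function $E+\mu(W-\omega')$ whose components in $(\tau,z,y,\zeta,\omega)$ vanish. The $\omega$-component vanishes by the choice of $\mu$.

If $\Delta\zeta\ne0$, the $j$-th maximum in $W$ is a tie. Give its second entry the weight $\rho$ determined by $\mu\rho\ell_j=-\Delta\zeta/\beta$. This is allowed because $0\le\rho=O(s^5)$. In all other maxima, and in all maxima if $\Delta\zeta=0$, use the first entry. This makes the $\zeta$-component vanish. It contributes $\mu\Gamma$ to the $y$-component, for some $\Gamma$ with $|\Gamma|\le1/100$.

Since $Q(\Delta o)=0$, all four norms defining $R$ are active. Hence
$$\big(\Delta o+\tfrac18\nabla\langle\iota,Q\rangle(\Delta o)\big)/\|\Delta o\|\in\partial R(\Delta o)\quad\text{for every complex }|\iota|\le1/\sqrt2.$$
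Put $m_2=\iota\Delta s/(4\|\Delta o\|)$. By (11), every $|m_2|\le1/8$ is available. The $\tau$-, $z$- and $y$-components of this subgradient are, respectively,
$$O(s),\qquad\frac{\Delta z}{\|\Delta o\|}-\bar\Lambda\hat sm_2,\qquad\frac{\Delta y}{\|\Delta o\|}+m_2.$$
All the quadratics (6) are active as well, and the corresponding components of their gradients are $m_0$, $z'-s'm_1$ and $m_1$. The equation for $y$, and the equation for $z$ divided by $-\hat s$, thus read
$$\mu m_1+m_2=-\mu\Gamma+O(s^3),\qquad(1-\delta)\mu m_1+\bar\Lambda m_2=O(s).$$
The right sides do not depend on $m_0,m_1,m_2$. Since $|\bar\Lambda-1+\delta|\ge1/|\lambda|>1/5$, this system has a solution with $|m_2|\le0.05+O(s)$ and $|m_1|\le0.06+O(s)$. The equation for $\tau$ then gives $m_0=O(s)$. For small $s_0$, all three multipliers lie in their permitted ranges.

*The optimal $s'$.* We have $(\Delta r)^2=\delta^2s(1+O(\delta))$. Together with (11) and (12), this gives
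$$E(X')=\beta s^3\big(-2t+\tfrac12t^2+O(s_0)\big).$$
This value is smaller at $t=2$ than at $t=1$ and $t=3$. The minimum of (8) for fixed $s'$ is a convex function of $s'$, and $s'$ is strictly decreasing in $t$. So the solution of (8) is the candidate for some $t\in(1,3)$. □

For each $e$, we now choose a rational point $X^0(e)$ in a computable way. Take a rational $r>0$ with $s=r^2\le s_0/e$, and set $\tau=s^2$, $z=s^3$, $y=s^4$. Let $\zeta$ be a positive rational multiple of $[\xi^0(e)]$ such that
$$\|\zeta\|\le2^{-70}\kappa|y|, \tag{13}$$
and put $\omega=W(o,\zeta)$. By (5), this point is regular whenever $\beta\le e$.

**Lemma 5.3.** *Let $\beta\le e$, and generate $X^1,X^2,\dots$ from $X^0(e)$ by repeatedly solving (8). If $e\notin\mathcal H$, all these points are regular and have $\zeta_1=0$. If $e\in\mathcal H$, there is $k$ such that $X^0,\dots,X^k$ are regular, $\zeta_1^l=0$ for $l<k$, and $\zeta_1^k>0$.*

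*Proof.* By (10), a step from a regular point increases the argument of $y$ by an angle $\vartheta\in[\delta,3\delta]$, and $|y'|\ge\exp(-6\vartheta)|y|$. For small $s_0$, this angle is less than 1 and less than the opening of every $S_j$.

Moreover, an infinite sequence of regular points has $\sum_k\delta_k=\infty$. Otherwise (9) would keep $s$ away from zero, which contradicts $\delta\ge\beta s$.

Divide the run into *turns*. A new turn starts each time the accumulated argument first reaches or passes a multiple of $2\pi$. Suppose that turn $l$ starts at a regular point which satisfies (13), with $\zeta$ a positive multiple of $[\xi^l]$. This is true for $l=0$.

During the turn, the argument grows by less than 8. So $|y|$ stays above $\exp(-48)>2^{-70}$ times its value at the start of the turn, while $\|\zeta\|$ does not increase. By induction using Lemma 5.2, all points of the turn are regular. Hence the turn ends after finitely many steps.

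In this turn, $y$ crosses $U_1,\dots,U_J$ in order and lands at least once in each $S_j$. While it crosses $U_j$, each step moves $\zeta$ parallel to $\ell_j$ and replaces $\langle\ell_j,\zeta\rangle$ by $\min\{\langle\ell_j,\zeta\rangle,\gamma_j(y')\}$. The numbers $\gamma_j(y')$ are nonnegative, and at least one is zero. So the net effect of the crossing is exactly the projection onto $H_j$, however many steps it takes.

Now apply Lemma 3.5. If $\xi^l_2>0$, then $\zeta_1$ becomes positive during the crossing of $U_1$. If $\xi^l_2=0$, then $\zeta_1$ stays zero throughout the turn, and $\zeta$ ends as a positive multiple of $[\xi^{l+1}]$. Its norm has been multiplied by at most $c_0\|A\|\le2^{-70}$, so (13) holds at the start of the next turn. The result follows from Lemma 3.4. □

We can now prove the main result.

**Theorem 5.4.** *Consider the problem with rational data defined above, in which $f$ is linear, $C$ is compact and convex, and $K$ is a product of twelve second-order cones. Let $\hat\beta>0$, $\nu>1$ and $\sigma\in(0,1)$ be arbitrary. For every $e\ge\hat\beta$, the run of Algorithm 4.1 from the rational point $x^0(e):=(X^0(e),0,0,0)$ satisfies*
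$$q^\infty=\begin{cases}1&\text{if }e\in\mathcal H,\\0&\text{if }e\notin\mathcal H.\end{cases}$$
*Hence, for every choice of the parameters, no algorithm can take a rational $x^0\in C$ and approximate $x^\infty$, or $f(x^\infty)$, within $1/4$.*

*Proof.* We first show that $q$ and $u$ never decrease in (7). Let $x$ be an iterate and $x'$ the next one. If $q'<q$, replacing $q'$ by $q$ preserves feasibility, does not increase $p$, and shortens the step. This contradicts optimality, so $q'\ge q$.

Suppose that $u'<u$. Replace $u'$ by $u$, and $\eta'$ by $\eta'':=\max\{\eta',u^2/(1+q')\}$. The new point is feasible. We have $\eta''-\eta'\le u^2-u'^2\le2(u-u')$, while the maximum in $p$ decreases by $2(u-u')$. So $p$ does not increase. Since $u^2/(1+q')\le\eta$, we also have $|\eta''-\eta|\le|\eta'-\eta|$. The step is therefore strictly shorter, again a contradiction.

Next, let the current iterate be $(X,0,0,0)$ with $X$ regular, and let $X^\circ$ solve (8). The objective of (7) is $E(X')$ plus a function of $(u',\eta',q')$ which is nonnegative on $C$ and vanishes at zero. If $\zeta_1^\circ=0$, then $(X^\circ,0,0,0)$ belongs to $C$, and so it is the next iterate.

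If $\zeta_1^\circ>0$, we claim that the next iterate $x'$ has $u'>0$. Otherwise $\zeta_1'\le0$, so $X'\ne X^\circ$ and $E(X^\circ)<E(X')$. For $t\in(0,1]$, the point $(X'+t(X^\circ-X'),\,t,\,t^2,\,0)$ belongs to $C$. Its objective value in (7) is at most
$$E(X')-t\big(E(X')-E(X^\circ)\big)+t^2+\frac{t^2+t^4}{2\beta}.$$
For small $t$ this is less than $E(X')$, which contradicts the optimality of $x'$.

Now use Lemma 5.3. If $e\notin\mathcal H$, all iterates have $u=\eta=q=0$, so $q^\infty=0$. If $e\in\mathcal H$, some iterate has $u>0$, and hence $u^\infty>0$. Suppose that $q^\infty<1$. Changing $(\eta^\infty,q^\infty)$ to $((u^\infty)^2/2,1)$ gives a feasible direction $v$ with $p(v)=\Delta\eta<0$. This contradicts the stationarity of $x^\infty$, so $q^\infty=1$.

The last assertion follows because $\mathcal H$ remains undecidable after finitely many indices are removed, and $q$ is the difference of two components of $f$. □

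The same example shows that Assumption 5.5 of [8] cannot be replaced by a decidable condition, on the problem and the starting point, which is both necessary and sufficient for convergence.

**Corollary 5.5.** *Delete the constraint $q\le1$ from $C$. For all parameters and all $e\ge\hat\beta$, the sequence generated from $x^0(e)$ converges to a weakly efficient point if $e\notin\mathcal H$, and satisfies $\|x^k\|\to\infty$ if $e\in\mathcal H$.*

*Proof.* The analysis of the iterates in the last proof did not use the deleted constraint. If $e\notin\mathcal H$, the iterates are the same as before, so they converge. Their limit is weakly efficient by Theorem 4.2.

If $e\in\mathcal H$, then $u^k$ is eventually bounded below by a positive number. No point with $u>0$ is stationary, since increasing $q$ allows $\eta$ to decrease. By Theorem 4.2, the method neither stops nor has an accumulation point. □

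## 6 Final remarks

The convergence theorem of [8] has no effective version on the problems of Theorems 5.1 and 5.4. For rational parameters the iterates can be computed exactly. So no computable stopping rule, whether or not it uses $\theta$, can always terminate with an iterate within $1/5$ of the limit. For the same reason, the number of iterations after which the sequence stays that close has no computable bound in terms of the starting point. This is consistent with rates for optimality measures such as those in [7, 15]: the iterates become nearly weakly efficient, and may afterwards still travel a fixed distance.

Our results concern exact arithmetic and the map $x^0\mapsto x^\infty$. We do not claim that an individual limit has noncomputable coordinates, or that the starting points used here are typical. We have also made no attempt to reduce the dimensions.

Two questions remain open here. The Paretian example is tuned to $\hat\beta$, while the example which works for all parameters uses a nonpolyhedral cone. We do not know whether a single convex Paretian problem with rational data can work for all $\hat\beta$. Nor do we know whether the degree four in Theorem 5.1 can be lowered while keeping a polyhedral feasible set.
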